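\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\bt}{\bar\theta}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bG}{\mathbf G}
\newcommand{\bM}{\mathbf M}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\title{Local Minima and Global Optimality\\ in Adversarial Ramp Fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

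\begin{abstract}
Once the sample is large, a smooth empirical risk has exactly one local minimum near a nondegenerate population minimum. We show that this fails for the adversarial ramp risk, however large the sample, and we count the local minima. For Gaussian signal and noise, the expected number with training risk at most one half converges to $\det(I+K)$, where $K$ is the curvature lost at the concave kink relative to the population Hessian. A nonasymptotic version holds as soon as the sample size exceeds a constant multiple of the dimension. When individual noise variances are small, we also determine the typical number. Its binary logarithm concentrates at an explicit multiple of the total noise variance, and is asymptotically Poisson when that total converges. A fixed small noise variance therefore produces exponentially many local minima in the dimension. Finally, in a regime that allows superpolynomially many local minima, the global minimizer is the only one whose margins avoid an explicit interval, and polynomially many convex programs lead to it from any other.
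\end{abstract}

\section{Introduction}
Ramp classifiers are analyzed at the global empirical minimizer but computed by local search. Wang, Wang and Chen~\cite{wwc} derived the exact efficiency of the norm-constrained adversarial ramp classifier, assuming that its training risk is within $o_p(1/n)$ of the global minimum. Their solver cannot verify this assumption. We ask how many local minima such a solver faces and how the global one can be recognized.

The population risk has one critical point below risk one half, which suggests that enough data should remove all other minima there. This is false. An observation just outside the active window exerts no force on the classifier. The same observation, once inside, pulls the classifier far enough to keep itself there. The pull and the spacing between margins are both of order $1/n$, so the number of observations with two stable positions does not decrease with $n$. We make three contributions:
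\begin{enumerate}
\item \textbf{Exact expected count.} The expected number of low-risk local minima converges to a ratio of two determinants. The error bound covers anisotropic noise and dimension up to a constant fraction of $n$ (Theorem~\ref{thm:mean}).
\item \textbf{Typical count.} For small noise variances the count is about $2^\theta$ with high probability, although its mean is about $e^\theta$. Here $\theta$ is proportional to the total noise variance. For convergent $\theta$ we obtain the limiting law (Theorem~\ref{thm:typical}).
\item \textbf{Recognition of the global minimum.} Under a stronger smallness condition, an empty interval of margins characterizes the global minimizer, and one-point exchanges recover it exactly from any low-risk local minimizer (Theorem~\ref{thm:global}).
\end{enumerate}

\paragraph{Related Work.}
For smooth losses, Mei, Bai and Montanari~\cite{mbm} match empirical and population critical points one to one when $n\gtrsim d\log d$. Kac--Rice calculations in proportional limits \cite{mbb,ams} control expected counts, and Montanari and Saeed~\cite{ms} use them to prove trivialization at large sample ratios. An expected count bounds the typical count only from above. We obtain matching bounds by combining a weighted Kac--Rice formula with a deterministic construction.

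Wang, D\'iaz and Jiang~\cite{wdj} show that benign population landscapes need not transfer to nonsmooth empirical risks, by finding spurious minima near population saddles. Our minima surround the population optimum itself. We know of no earlier limiting mean, limiting law or typical exponent for them.

Ramp objectives are minimized locally by concave--convex iterations \cite{collobert} and globally by integer programming \cite{brooks}. Ho-Nguyen and Wright~\cite{hw} prove uniqueness of the stationary point of a regularized population ramp risk for spherically symmetric distributions. The model and the decomposition of the Hessian used below come from \cite{wwc}. The idea that an observation can stabilize its own assignment, and that exchanges remove this effect, is familiar from comparisons of Lloyd's and Hartigan's $k$-means methods \cite{tv,sac}. We also borrow the idea of weighted restricted isometry \cite{rw}.

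\section{Model and Local Minimizers}
Only the signed input $Z=YX$ of a labeled example enters the loss. Let
\begin{equation}\label{eq:model}
 Z=(U,V),\qquad U\sim N(m,\sigma^2),\qquad V\sim N(0,\Sigma),\qquad 0\prec\Sigma\preceq\sigma^2I_d,
\end{equation}
with $U$ and $V$ independent. The efficiency comparison in \cite{wwc} has $\Sigma=\diag(\sigma^2I_{r-1},\tau^2I_k)$ with $0<\tau\le\sigma$. Fix an attack budget $\eps\ge0$ and a window width $\gamma>0$ with $m-\eps>\gamma/2$. Classifiers are unit vectors $w=(t,b)\in\mathbb R\times\mathbb R^d$; another norm bound only rescales $\gamma$.

Put $a_0=\eps$ and $a_1=\eps+\gamma$. For an iid sample of size $n\ge d$, write $y_i=y_i(w)=w^\top Z_i$, so that $y_i-a_0$ is the adversarial margin. The empirical ramp risk $R_n$ is given by
\[
 F(w)=n\gamma R_n(w)=\sum_i\min\{\gamma,(a_1-y_i)_+\}.
\]
Each term has a concave kink at $a_0$ and a convex kink at $a_1$. The population risk $R=\EE R_n$ is below $1/2$ at $w^\star=(1,0)$.

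Let $f$ be the density of $U$, let $f_0=f(a_0)<f_1=f(a_1)$, and let $\lambda=\EE[U\mathbf1\{a_0<U<a_1\}]>0$. Define
\begin{equation}\label{eq:params}
 \begin{gathered}
 K=f_0\Sigma\{\lambda I+(f_1-f_0)\Sigma\}^{-1},\qquad
 \theta=\frac{f_0\tr\Sigma}{\lambda},\qquad
 \kappa=\frac{f_0\norm\Sigma}{\lambda},\\
 u=\frac{\tr\Sigma}{n\lambda},\qquad
 \xi=\sqrt{\frac dn\log\frac{en}d},\qquad \bt=1+\theta.
 \end{gathered}
\end{equation}
Norms are Euclidean or operator norms. The length $u$ is the distance by which an observation moves its own margin, and $\theta=nuf_0$. Constants $C,c$ and $O(\cdot)$ depend only on $m,\sigma,\eps,\gamma$. We always assume $\xi\le c$, that is, $n/d$ exceeds a large constant. Note that $u$ and $\bt/n$ are $O(\xi^2)$.

For a \emph{pattern} $s\in\{0,1\}^n$, set
\[
 F_s(w)=\sum_i\{s_i(a_1-y_i)_++\gamma(1-s_i)\},\qquad \cF(s)=\min_{\norm w=1}F_s(w).
\]
Each $F_s$ is convex and $F=\min_sF_s$. Let $\bZ$ have columns $Z_i$. A vector $\alpha$ with $0\le\alpha\le s$ and $\Lambda=\norm{\bZ\alpha}>0$ is a \emph{certificate} for $s$ if, at $w=\bZ\alpha/\Lambda$,
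\begin{equation}\label{eq:kkt}
 \alpha_i=s_i\ \text{ when }y_i<a_1,\qquad \alpha_i=0\ \text{ when }y_i>a_1.
\end{equation}
The concave function $\Psi(\alpha)=a_1\sum_i\alpha_i-\norm{\bZ\alpha}$ has $\partial_i\Psi=a_1-y_i$. Thus \eqref{eq:kkt} says that $\alpha$ maximizes $\Psi$ in each coordinate. Call $w$ \emph{active} if some $y_i$ lies in $(a_0,a_1)$.

\begin{lemma}\label{lem:cert}
If $\alpha$ is a certificate for $s$, then $w=\bZ\alpha/\Lambda$ is the unique minimizer of $F_s$ on the unit ball, and
\begin{equation}\label{eq:dual}
 \cF(s)=\Psi(\alpha)+\gamma\sum_i(1-s_i).
\end{equation}
Almost surely, an active $w$ is a local minimizer of $F$ on the sphere iff no $y_i$ equals $a_0$ and $w$ arises from a certificate for its own pattern $s_i=\mathbf1\{y_i>a_0\}$. There are at most $e^{3n\xi^2}$ such points.
\end{lemma}
\begin{proof}
We have $s_i(a_1-y)_+\ge\alpha_i(a_1-y)$ for all $y$, with equality at $y_i(w)$. Summing gives \eqref{eq:dual} and $F_s(w')\ge F_s(w)+\Lambda(1-w^\top w')$. If $s$ is the pattern of $w$ and no $y_i$ equals $a_0$, then $F=F_s$ near $w$, so $w$ is a local minimizer.

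Conversely, a local minimizer of $F$ is one of $F_s$ for its own pattern. The first-order condition gives $\bZ\alpha=\Lambda w$ with \eqref{eq:kkt}, and activity gives $\Lambda=\sum_i\alpha_iy_i>0$. If $y_i=a_0$, then $s_i=0$, so $w$ is determined by $s$ and the other observations. For each pair $(s,i)$ this event has probability zero. Finally, patterns are cut out by affine halfspaces, and Sauer's lemma allows at most $(en/d)^{3d}$ of them.
\end{proof}

Let $\cM$ be the set of active local minimizers with $R_n\le1/2$, and let $N=|\cM|$. Let $\cG$ contain the vectors $y\in\mathbb R^n$ whose empirical distribution function, mean and second moment are within $C_1\xi$ of those of $U$. Let $\cM^\star$ contain the active local minimizers with $t>0$, $\norm b^2\le C_1\xi$ and $y(w)\in\cG$.

\begin{lemma}[Localization]\label{lem:local}
For large $C_1$ there is an event $\Omega$ with $\PP(\Omega^c)\le e^{-4n\xi^2}$ on which the following hold. Every $w$ with $R_n(w)\le1/2$ is active, $R_n<1/2$ within distance $c$ of $w^\star$, and $\cM=\cM^\star$. In particular, $\cM$ contains every global minimizer.
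\end{lemma}
\begin{proof}
Intersections of three halfspaces have VC dimension $O(d)$. The relative deviation inequality \cite[Theorem 5.1]{bbl} bounds $|(P_n-P)(A)|$ by $C(\xi\sqrt{P(A)}+\xi^2)$ on this class. Gaussian concentration puts the sample mean and second moment matrix within $C\xi$ of their expectations. Let $\Omega$ be the event that these bounds hold; for large $C$ it has the stated probability.

Integrate over the level sets of $\pm U$ up to height $1/\xi$, and bound the remainder by $\xi(P_nU^2+PU^2)$. On $\Omega$, this shows that the empirical means of $U_+$ and $U_-$ times the indicator of any slab have error $O(\xi)$. Integrating over level sets of $w^\top Z$ gives the same for its mean over the window, and gives $\sup|R_n-R|=O(\xi)$.

The variable $y=w^\top Z$ has law $N(tm,v)$ with $v=\sigma^2t^2+b^\top\Sigma b\le\sigma^2$. Continuity in $(t,v)$ gives the claim near $w^\star$. By symmetry of the ramp about its midpoint, $tm\le\gamma/4$ implies $R(w)\ge1/2+c$. Hence $R_n(w)\le1/2$ forces $t>\gamma/(4m)$. The upper half of the window then has probability at least $c$, so $w$ is active. For $y\ge0$,
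\[
 \EE[U-ty\mid y]=\frac{m\,b^\top\Sigma b+ty(\sigma^2\norm b^2-b^\top\Sigma b)}{v}\ge\min\{m,ty\}\norm b^2.
\]
At a local minimizer, the first coordinate of $\bZ\alpha=\Lambda w$ reads $\sum_i\alpha_i(U_i-ty_i)=0$. Since $\alpha$ lies between the indicators of the open and closed windows, we obtain $c\norm b^2\le C\xi$. Then $(tm,v)=(m,\sigma^2)+O(\xi)$, so $y(w)\in\cG$. This proves $\cM\subset\cM^\star$. The claim near $w^\star$ gives the reverse inclusion.
\end{proof}

\section{Exact Expected Count}
\begin{theorem}[Determinant Law]\label{thm:mean}
Under \eqref{eq:model}, whenever $\xi\le c$,
\begin{equation}\label{eq:mean}
 \bigl|\log\EE N-\log\det(I+K)\bigr|\le C\xi(1+\theta).
\end{equation}
In particular, for fixed $\Sigma$,
\begin{equation}\label{eq:limit}
 \lim_{n\to\infty}\EE N=\frac{\det(\lambda I+f_1\Sigma)}{\det(\lambda I+f_1\Sigma-f_0\Sigma)}>1.
\end{equation}
\end{theorem}

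The matrix in the denominator is $\gamma$ times the population Hessian at $w^\star$. Its three terms come from the sphere, the convex kink and the concave kink. The numerator omits the last, because a local minimizer can rest on convex kinks but never on a concave one.

Since $\theta/C\le\log\det(I+K)\le\theta$, the bound \eqref{eq:mean} identifies the exponent whenever $d=o(n)$ and $\theta\to\infty$. It gives the order of the exponent for every sufficiently large fixed ratio $n/d$.

The same matrix governs efficiency. With $p=\PP(a_0<U<a_1)$, Theorem 2 of \cite{wwc} says that $n$ times the expected excess ramp risk tends to $p\tr K/(2\gamma f_0)$. The estimation cost and the logarithm of the expected count are therefore of the same order.

\section{Proof of Theorem \ref{thm:mean}}
We prove a weighted version, which the later sections need. Let $e_j(\Sigma)$ be the $j$th elementary symmetric function of the eigenvalues of $\Sigma$. Define a reference law $\PP^\circ$ as follows. Draw $j\in\{0,\dots,d\}$ with probability proportional to $e_j(\Sigma)(f_1/\lambda)^j$. Set $y_1=\dots=y_j=a_1$, and draw the other $y_i$ independently from $f$. The variable $j$ is a sum of independent Bernoulli variables. With $\bar f=f_1/f_0$,
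\begin{equation}\label{eq:j}
 \EE^\circ j\le\bar f\theta,\qquad \EE^\circ z^j\le e^{(z-1)\bar f\theta}\quad(z\ge1).
\end{equation}

\begin{proposition}[Weighted Count]\label{prop:count}
For every measurable, permutation-invariant $h\ge0$,
\begin{equation}\label{eq:weighted}
 \EE\sum_{w\in\cM^\star}h(y(w))\le e^{C\xi\bt}\det(I+K)\,\EE^\circ[e^{C\xi j}h(y)].
\end{equation}
Moreover, $\EE|\cM^\star|\ge e^{-C\xi\bt}\det(I+K)$.
\end{proposition}

By Lemmas~\ref{lem:cert} and~\ref{lem:local}, $\EE N$ and $\EE|\cM^\star|$ differ by at most $e^{-n\xi^2}\le\xi$. The proposition and \eqref{eq:j} therefore imply Theorem~\ref{thm:mean}. We prove the proposition in three steps.

\paragraph{Kac--Rice Formula.}
Let $x_i=Z_i-y_iw\in w^\perp$. Write $\bX$ for the matrix of these columns and $\bX_A$ for its columns in a set $A$. Fix disjoint index sets $S\ne\emptyset$ and $J$, with $|J|=j$. They represent the observations inside the window and on the convex kink. Put $\alpha_i=1$ on $S$ and $\alpha_i=0$ outside $S\cup J$. By Lemma~\ref{lem:cert}, the corresponding minimizers are zeros of
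\[
 (w,\alpha_J)\longmapsto\bigl(\bX\alpha,\ (y_i-a_1)_{i\in J}\bigr)\in w^\perp\times\mathbb R^j.
\]
At a zero, with $\Lambda=\sum_i\alpha_iy_i>0$, the absolute Jacobian is
\[
 \left|\det\begin{pmatrix}-\Lambda I_d&\bX_J\\ \bX_J^\top&0\end{pmatrix}\right|
 =\Lambda^{d-j}\det(\bX_J^\top\bX_J).
\]
For each $(w,\alpha_J)$, the map is a surjective linear function of the data. By Sard's theorem its zeros are almost surely nondegenerate, so $j\le d$ and certificates of active local minimizers are unique.

The Kac--Rice formula \cite[Chapter 6]{aw} gives the expected weighted number of zeros. It is the integral of the density of the map at zero, multiplied by the conditional mean of the weight times the absolute Jacobian. Because the data are finite dimensional, it follows here from the coarea formula for every nonnegative measurable weight. Summing over $S$ and $J$ gives
\begin{equation}\label{eq:kr}
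 \EE\sum_{\cM^\star}h=\sum_{j=0}^d\binom nj\int\prod_{i=1}^nf_w(y_i)\;\Lambda^{d-j}\,\pi(0)\,
 \widetilde\EE\bigl[h\det(\bX_J^\top\bX_J)\bigr]\,dw\,d\alpha_J\,dy_{J^c}.
\end{equation}
Here $J=\{1,\dots,j\}$, $y_i=a_1$ on $J$, and $\alpha_i=\mathbf1\{a_0<y_i<a_1\}$ off $J$. The domain is $t>0$, $\norm b^2\le C_1\xi$, $\alpha_J\in[0,1]^j$ and $y\in\cG$. The function $f_w$ is the density of $N(tm,v)$, and $\pi$ is the density of $\bX\alpha$ given $y$. The expectation $\widetilde\EE$ conditions on $y$ and on $\bX\alpha=0$. In \eqref{eq:kr}, $h$ may also depend on $\bX$.

\paragraph{Conditional Laws.}
Parametrize $w$ by $b$, and identify $w^\perp$ with $\mathbb R^d$ by dropping the first coordinate. This map scales one direction by $t=1-O(\xi)$ and is isometric on its complement. It changes $dw$, $\pi(0)$ and the Gram determinant by factors $1+O(\xi)$.

Given $y$, the vectors $x_i=V_i-y_ib$ are independent Gaussians with means $\{(y_i-tm)\Sigma/v-y_iI\}b$ and covariance
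\[
 \Sigma_w=\Sigma-\frac{\Sigma bb^\top\Sigma}v,\qquad \Sigma_w^{-1}=\Sigma^{-1}+\frac{bb^\top}{\sigma^2t^2}.
\]
The matrix $\Sigma^{-1/2}\Sigma_w\Sigma^{-1/2}$ differs from $I$ by a rank-one term of norm $O(\xi)$. Taking exterior powers gives $e_j(\Sigma_w)=(1+O(\xi))e_j(\Sigma)$ for every $j$.

The sum $\bX\alpha$ has mean $-(\Lambda I+D\Sigma)b$ and covariance $Q\Sigma_w$, where $D=\sum_i\alpha_i(tm-y_i)/v$ and $Q=\sum_i\alpha_i^2$. On the domain,
\[
 \Lambda/n=\lambda+O(\xi),\qquad D/n=f_1-f_0+O(\xi),\qquad Q/n=p+O(\xi).
\]
The middle identity uses $f'(y)=(m-y)f(y)/\sigma^2$.

Put $\zeta=(f_1-f_0)/\lambda$, and note that $(\Lambda I+D\Sigma)^2\Sigma^{-1}=\Lambda^2\Sigma^{-1}+2\Lambda DI+D^2\Sigma$. Replacing $D$ by $\zeta\Lambda$ thus changes the exponent of $\pi(0)$ by $O(n\xi\norm b^2)$. The rank-one term of $\Sigma_w^{-1}$ contributes $O(n\norm b^4)$, which is also $O(n\xi\norm b^2)$. Hence
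\begin{equation}\label{eq:density}
 \Lambda^d\pi(0)=\frac{\psi(b)}{\det(I+\zeta\Sigma)}\,e^{O(\xi+n\xi\norm b^2)},
\end{equation}
where $\psi$ is the density of $N(0,Q\Lambda^{-2}\Sigma(I+\zeta\Sigma)^{-2})$. This covariance depends on $(y,\alpha)$ but not on $b$, and is at most $C\Sigma/n$.

Conditioning also on $\bX\alpha=0$ gives, for every index set $A$,
\begin{equation}\label{eq:condlaw}
 \bX_A\overset{\rm law}=\bM_A+\bG_A(I-\alpha_A\alpha_A^\top/Q)^{1/2}.
\end{equation}
The columns of $\bG$ are iid $N(0,\Sigma_w)$. The $i$th column of $\bM$ is a combination of $b$ and $\Sigma b$ with coefficients $O(1+|y_i|)$.

For a fixed $j\times j$ matrix $M$ and a standard Gaussian matrix $G$, expansion in minors gives
\[
 \EE\det(M+G)^2=\sum_{l=0}^j(j-l)!\,e_l(M^\top M).
\]
If $M$ has rank at most two, this lies between $j!$ and $j!\exp(\norm M_F^2/j)$. For $A=J$, the last factor in \eqref{eq:condlaw} differs from $I$ by a rank-one term of norm $O(d/n)$. Factor it out and apply the Cauchy--Binet formula in an eigenbasis of $\Sigma_w$. This yields
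\begin{equation}\label{eq:gram}
 \widetilde\EE\det(\bX_J^\top\bX_J)=j!\,e_j(\Sigma)\,e^{O(\xi+b^\top\Sigma^{-1}b)}.
\end{equation}

\paragraph{Integration.}
The function $\log(f_w/f)$ is a combination of $y-m$ and $(y-m)^2-\sigma^2$ with coefficients $O(\norm b^2)$, plus a constant $O(\norm b^4)$. On $\cG$ we may therefore replace every $f_w$ by $f$ at total cost $e^{O(n\xi\norm b^2)}$. Also $\binom njj!\,\Lambda^{-j}=\lambda^{-j}e^{O(\xi j)}$. By \eqref{eq:density} and \eqref{eq:gram}, the integrand of \eqref{eq:kr}, including the binomial coefficient, equals
\[
 h(y)\prod_{i>j}f(y_i)\cdot\frac{e_j(\Sigma)(f_1/\lambda)^j}{\det(I+\zeta\Sigma)}\,e^{O(\xi+\xi j)}
 \cdot\psi(b)\,e^{O(n\xi\norm b^2+b^\top\Sigma^{-1}b)}.
\]
Integrate over $b$ first. The Gaussian formula for exponential moments of a quadratic form bounds the integral of the last two factors by $\exp\{C(\xi\tr\Sigma+d/n)\}\le e^{C\xi\bt}$. Since
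\[
 \frac{\sum_je_j(\Sigma)(f_1/\lambda)^j}{\det(I+\zeta\Sigma)}=\det(I+K),
\]
this proves \eqref{eq:weighted}.

For the lower bound, Markov's inequality shows that $\psi$ gives mass $1-O(\xi)$ to $\norm b^2\le C_1\xi$. Jensen's inequality on this set bounds the $b$-integral below by $e^{-C\xi\bt}$. Given any $j\le d$, concentration gives $\PP^\circ(y\in\cG\mid j)\ge1-\xi$ for large $C_1$. Finally, $\EE^\circ e^{-C\xi j}\ge e^{-C\xi\bar f\theta}$ by Jensen and \eqref{eq:j}. \qed

\section{Typical Count and Global Optimality}
Rare samples can dominate $\EE N$. The next theorem describes typical samples when $\kappa$ is small. This covers the model of \cite{wwc} with $r=1$ and small $\tau$. It also covers the isotropic mixture $\Sigma=\sigma^2I$ when $(m-\eps)/\sigma$ is large and $\gamma$ is close enough to $2(m-\eps)$ that $f_1\le2f_0$.

\begin{theorem}[Typical Number of Local Minima]\label{thm:typical}
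\leavevmode
\begin{enumerate}
\item[(a)] Let $0<\eta<1$. There is $\kappa_0>0$, depending only on $\eta$ and an upper bound for $f_1/f_0$, and there are $\xi_0,c_1>0$, depending on $\eta,m,\sigma,\eps,\gamma$, with the following property. If $\kappa\le\kappa_0$ and $\xi\le\xi_0$, then with probability at least $1-c_1^{-1}e^{-c_1\theta}$,
\begin{equation}\label{eq:typical}
 (1-\eta)\theta\le\log_2N\le(1+\eta)\theta,\qquad
 \max_{\cM}R_n-\min R_n\ge\frac{c_1\theta^2}{n^2}.
\end{equation}
\item[(b)] If $\kappa\to0$, $\xi\to0$ and $\theta\to\theta_\infty<\infty$, then $\log_2N$ converges in law to $\mathrm{Poisson}(\theta_\infty)$.
\end{enumerate}
\end{theorem}

Part (a) puts no upper bound on $n$. For $\Sigma=\tau^2I_k$ with fixed small $\tau$, there are $e^{\Theta(k)}$ local minima with high probability at every $n\ge Ck$. Once $k\gtrsim\sqrt n$, some of them violate the $o_p(1/n)$ tolerance assumed in \cite{wwc}.

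When $\kappa,\xi\to0$ and $\theta\to\infty$, Theorem~\ref{thm:mean} gives $\log\EE N\sim\theta$, whereas $\log N\sim\theta\log2$. When $\theta$ converges, the low-risk local minimum is unique with limiting probability $e^{-\theta_\infty}$. Uniqueness is thus governed by the total noise variance.

Call $w\in\cM$ \emph{exchange-stable} if changing one coordinate of its pattern never lowers $\cF$.

\begin{theorem}[Recognizing the Global Minimum]\label{thm:global}
Suppose $\liminf\theta>0$ and $\theta^2(\kappa+\xi)\to0$. With probability tending to one, the global minimizer of $R_n$ is unique, and the following are equivalent for all $w\in\cM$:
\begin{enumerate}
\item[(i)] $w$ is the global minimizer;
\item[(ii)] $w$ is exchange-stable;
\item[(iii)] no adversarial margin $y_i(w)-a_0$ lies in $(-u/2,u/2)$.
\end{enumerate}
On the same event, start from the pattern of any $w\in\cM$. Repeatedly make the one-coordinate change that lowers $\cF$ most, among the indices with $|y_i(w)-a_0|\le3u$. This reaches the pattern of the global minimizer within $n^3$ steps, and every value of $\cF$ that it uses is the value of a convex program.
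\end{theorem}

For example, take $\Sigma=k^{-3/4}I_k$ and $n=k^3$. There are $2^{\Theta(k^{1/4})}$ local minima by Theorem~\ref{thm:typical}, and Theorem~\ref{thm:global} still recovers the global one exactly.

\section{Proof of Theorems \ref{thm:typical} and \ref{thm:global}}
Let $I(w)=\{i:|y_i-a_0|<u\}$ and $\ell(w)=|I(w)|$. We show that every $w\in\cM$ has about $2^{\ell(w)}$ neighboring local minima with nearly the same value of $\ell$. We then apply Proposition~\ref{prop:count} with weight $2^{-\ell}$, under which $\ell$ behaves like a $\mathrm{Poisson}(\theta)$ variable.

\paragraph{Near-Orthogonality at the Kinks.}
For $w\in\cM^\star$, define
\[
 \omega_i=1+u^{-2}\min\{(y_i-a_0)^2,(y_i-a_1)^2\},\qquad \omega(A)=\sum_{i\in A}\omega_i.
\]
Then $y_i^2\le C\omega_i$. Given $L\ge2$ and $\delta>0$, call $w$ \emph{tame} if
\begin{align}
 \textstyle\sum_ie^{20-\omega_i}&\le L\bt,\label{eq:t1}\\
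 \norm{\bX_A^\top\bX_A/\tr\Sigma-I}&\le\delta\{1+\omega(A)/\bt\}\quad\text{for every }A.\label{eq:t2}
\end{align}
Lemmas~\ref{lem:tame}--\ref{lem:cube} assume
\begin{equation}\label{eq:small}
 \delta\le c_L,\qquad \kappa\le c_L\delta^2\theta/\bt,\qquad \xi\le c_L'\delta^2\theta/\bt.
\end{equation}
The small constant $c_L$ and the constants in $O_L(\cdot)$ depend only on $L$. The constant $c'_L$ also depends on $m,\sigma,\eps,\gamma$, so that terms such as $CL\xi$ are below $\delta$.

\begin{lemma}\label{lem:tame}
There are an absolute constant $c_0>0$ and a number $L_0$, depending only on an upper bound for $\bar f$, such that for $L\ge L_0$ the expected number of points of $\cM^\star$ that are not tame is at most $e^{-c_0L\bt}$.
\end{lemma}
\begin{proof}
The prefactor in \eqref{eq:weighted} is at most $e^{2\bt}$. For $y_i\sim f$,
\[
 n\EE e^{-\omega_i}\le0.7\,nu\{f_0+f_1+O(u)\}\le2\bar f\theta.
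\]
Using $e^x\le1+2x$ on $[0,1]$ and \eqref{eq:j}, we get $\EE^\circ\exp(C\xi j+\sum_ie^{-\omega_i})\le e^{6\bar f\theta}$. By Markov's inequality, failures of \eqref{eq:t1} contribute at most $\exp(2\bt+6\bar f\theta-e^{-20}L\bt)$.

Now fix $y$ satisfying \eqref{eq:t1} and a set $A$, and put $a=1+\omega(A)/\bt$. In \eqref{eq:condlaw},
\[
 \frac{\norm{\bM_A}^2}{\tr\Sigma}\le\frac{C\xi\,\omega(A)}{\theta}\le Cc_L'\delta^2a,\qquad
 \frac{\norm{\alpha_A}^2}Q\le C\xi^2a.
\]
Also $\tr\Sigma_w=(1+O(\xi))\tr\Sigma$. Expanding the Gram matrix shows that \eqref{eq:t2} holds for $A$ whenever $\norm{\bG_A^\top\bG_A-(\tr\Sigma_w)I}\le\delta a\tr\Sigma/2$.

Apply Bernstein's inequality on a $1/4$-net of the unit sphere of $\mathbb R^A$, using $\tr\Sigma/\norm\Sigma=\theta/\kappa$. For an absolute $c_2>0$, the last bound fails with probability at most
\[
 2\cdot9^{|A|}\exp(-c_2\delta^2a\theta/\kappa)\le\exp\{-3L\bt-\omega(A)\},
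\]
by \eqref{eq:small}. Moreover, $\sum_Ae^{-\omega(A)}=\prod_i(1+e^{-\omega_i})\le e^{L\bt}$. Hence \eqref{eq:t2} fails with conditional probability at most $e^{-2L\bt}$.

The determinant in \eqref{eq:kr} is a nonnegative polynomial of degree $2j$ in Gaussian variables. By hypercontractivity \cite[Theorem 5.10]{janson}, its $L^4$ norm is at most $3^j$ times its $L^2$ norm. By H\"older's inequality, its $L^2$ norm is then at most $9^j$ times its mean. Apply Cauchy--Schwarz inside $\widetilde\EE$ and integrate as in Section 4. The remaining failures contribute at most
\[
 e^{2\bt-L\bt}\,\EE^\circ10^j\le\exp(2\bt+9\bar f\theta-L\bt).\qedhere
\]
\end{proof}

\paragraph{Displacements and Exchanges.}
The next three lemmas are deterministic. Fix a tame $w$ with pattern $s^0$ and certificate $\alpha^0$. The symbols $y,\bX,\omega,\Lambda$ refer to this $w$. Let $\delta_1=O_L(\delta)$ be a sufficiently large multiple of $\delta$.

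\begin{lemma}[Displacement]\label{lem:move}
Let $\beta\in[-1,1]^n$ satisfy $\omega(\supp\beta)\le2L\bt$. Then $\norm{\bZ(\alpha^0+\beta)}=n\lambda(1+O_L(\delta))$. Let $w'$ be the normalization of this vector, and put $\Delta_i=\{y_i(w')-y_i\}/u$. There is a set $\cN\supset\{i:\omega_i\le16\}$ with
\begin{equation}\label{eq:move}
 \omega(\cN)\le L\bt,\qquad \sum_{i\in\cN}(\Delta_i-\beta_i)^2\le\delta_1^2\bt.
\end{equation}
For $i\notin\cN$, the value $y_i(w')$ is on the same side of both kinks as $y_i$, and is more than $u$ away from them.
\end{lemma}
\begin{proof}
Write $\bZ(\alpha^0+\beta)=\Lambda'w+\bX\beta$, where $\Lambda'=\Lambda+y^\top\beta$. Since $|y^\top\beta|\le CL\bt$, we have $\Lambda'=n\lambda(1+O_L(\delta))$. By \eqref{eq:t2}, $\norm{\bX\beta}^2\le4L\bt\tr\Sigma$. Consequently
\begin{equation}\label{eq:dist}
 \norm{w'-w}^2\le\frac{\norm{\bX\beta}^2}{\Lambda'^2}\le\frac{CL\bt\tr\Sigma}{n^2}\le CLu\xi^2.
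\end{equation}
Expanding the normalization gives the first claim and
\begin{equation}\label{eq:delta}
 \Delta=(1+O_L(\delta))\frac{\bX^\top\bX\beta}{\tr\Sigma}+\rho,\qquad |\rho_i|\le\delta\sqrt{\omega_i},
\end{equation}
where the first factor is a scalar.

Let $A=\{i:\omega_i>16,\ \Delta_i^2\ge\omega_i/4\}$ and $\cN=A\cup\{i:\omega_i\le16\}$. By \eqref{eq:t1}, the second set has weight at most $16e^{-4}L\bt\le L\bt/2$. Bounding $\norm{\bX_A}$ by \eqref{eq:t2} in \eqref{eq:delta} gives
\[
 \omega(A)/4\le\sum_{i\in A}\Delta_i^2=O_L(\bt+\delta\,\omega(A)).
\]
Hence $\omega(A)=O_L(\bt)$. Applying \eqref{eq:t2} to $\cN\cup\supp\beta$ now gives the second bound in \eqref{eq:move}.

On $A$ we have $|\Delta_i-\beta_i|\ge\sqrt{\omega_i}/4$. Thus $\omega(A)\le16\delta_1^2\bt\le\bt$, which proves the first bound. Off $\cN$, the remaining distance to the kinks exceeds $u(\sqrt{\omega_i-1}-\sqrt{\omega_i}/2)>u$.
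\end{proof}

Let $\cS$ be the set of patterns $s$ with $\omega(\{i:s_i\ne s_i^0\})\le L\bt$.

\begin{lemma}[Exchange Inequality]\label{lem:exchange}
Every $s\in\cS$ has a certificate $\alpha^0+\beta$ with $\beta$ as in Lemma~\ref{lem:move}. Write $w_s$ and $\cN_s$ for the resulting vector and set, and define the signed slacks
\[
 z_i(s)=(2s_i-1)\{y_i(w_s)-a_0\}/u.
\]
If $s,s'\in\cS$ and $z_i(s)\le1$ wherever they differ, then
\begin{equation}\label{eq:exchange}
 \cF(s')-\cF(s)\le u\sum_{i:\,s_i'\ne s_i}\bigl\{z_i(s)_+-\tfrac12+\delta_1\bigr\}.
\end{equation}
On $\Omega$, if all $z_i(s)$ are positive, then $w_s\in\cM$ and its pattern is $s$.
\end{lemma}
\begin{proof}
Maximize $\Psi(\alpha)$ over the nonempty compact set where $0\le\alpha\le s$ and $\beta=\alpha-\alpha^0$ satisfies $\omega(\supp\beta)\le2L\bt$. At a maximizer, let $B=\cN\cup\{i:s_i\ne s_i^0\}$, so that $\omega(B)\le2L\bt$.

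Coordinates in $\supp\beta$ can vary throughout $[0,s_i]$, and therefore satisfy \eqref{eq:kkt}. For $i\notin B$, Lemma~\ref{lem:move} shows that \eqref{eq:kkt} is equivalent to $\beta_i=0$. Hence $\supp\beta\subset B$, and \eqref{eq:kkt} holds off $B$. Every coordinate in $B$ can now vary, so \eqref{eq:kkt} holds there too.

Let $\alpha,\alpha'$ be the certificates of $s,s'$, and put $\nu=\alpha'-\alpha$. Then
\[
 \Psi(\alpha')-\Psi(\alpha)=\sum_i\{a_1-y_i(w_s)\}\nu_i-\bigl(\norm{\bZ\alpha'}-w_s^\top\bZ\alpha'\bigr).
\]
Let $\Pi$ project onto $w_s^\perp$. Since $\Pi\bZ\alpha=0$, the last bracket is at least $\norm{\Pi\bZ\nu}^2/(2\norm{\bZ\alpha'})$. From $\bZ\nu=\bX\nu+(y^\top\nu)w$,
\[
 \norm{\Pi\bZ\nu}\ge\norm{\bX\nu}-\norm{w_s-w}\,(\norm{\bX\nu}+|y^\top\nu|)
 \ge(1-O_L(\delta))\sqrt{\tr\Sigma}\,\norm\nu.
\]
Here we used \eqref{eq:t2}, \eqref{eq:dist} and $|y^\top\nu|\le C\sqrt{L\bt}\,\norm\nu$. By \eqref{eq:dual},
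\[
 \cF(s')-\cF(s)\le\sum_i\Bigl[\{a_1-y_i(w_s)\}\nu_i-\gamma(s_i'-s_i)-(\tfrac12-\delta_1)u\nu_i^2\Bigr].
\]

Terms with $s_i'=s_i$ are nonpositive by \eqref{eq:kkt}. If $(s_i,s_i')=(1,0)$, then $z_i\le1$ gives $y_i(w_s)<a_1$. Thus $\nu_i=-1$, and the term equals $u(z_i-\frac12+\delta_1)$. If $(s_i,s_i')=(0,1)$, the term is at most
\[
 \{\gamma+u(z_i)_+\}\nu_i-\gamma-(\tfrac12-\delta_1)u\nu_i^2.
\]
This increases in $\nu_i\in[0,1]$ because $u<\gamma$, and setting $\nu_i=1$ proves \eqref{eq:exchange}.

If all slacks are positive, then $F=F_s$ near $w_s$, so $w_s$ is a local minimizer. It lies in $\cM$ by \eqref{eq:dist} and Lemma~\ref{lem:local}.
\end{proof}

\paragraph{Neighboring Minima.}
Correcting a coordinate with nonpositive slack gains almost $u/2$. We can therefore add any smaller penalty per coordinate and still obtain a true local minimum.

Write $z_i^0=|y_i-a_0|/u$, and fix $g\in[3\delta_1,1/10]$. Call $i$ \emph{borderline} if $z_i^0$ is within $2g$ of $\{0,\frac12,1\}$. Let $q=q(w)$ be the number of borderline indices plus $\lfloor\delta_1^2\bt/g^2\rfloor$.

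\begin{lemma}\label{lem:cube}
On $\Omega$, with $\ell=\ell(w)$, at least $2^\ell/\sum_{i\le q}\binom\ell i$ points $w'\in\cM$ satisfy $|\ell(w')-\ell|\le q$. Moreover,
\[
 \max_{\cM}F-\min F\ge u(\ell-q)(g-\delta_1).
\]
\end{lemma}
\begin{proof}
Put $I=I(w)$. For a target $\chi\in\{0,1\}^I$, let $s$ minimize over $\cS$ the penalized objective
\[
 \cF(s)+(\tfrac12-2\delta_1)\,u\,|\{i\in I:s_i\ne\chi_i\}|.
\]
Suppose that changing coordinate $i$ keeps $s$ in $\cS$. Then \eqref{eq:exchange} and minimality give
\begin{equation}\label{eq:slack}
 z_i(s)\ge\delta_1,\qquad\text{and}\qquad z_i(s)\ge1-3\delta_1\ \text{ if }i\in I\text{ and }s_i\ne\chi_i.
\end{equation}
This applies to every $i$ with $s_i\ne s_i^0$. Such an observation has therefore crossed $a_0$, so it belongs to $\cN_s$. Because $\omega(\cN_s)\le L\bt$, it follows that \eqref{eq:slack} applies to all of $\cN_s$, which contains $I$. Off $\cN_s$ we have $z_i(s)>1$. Hence $w_s\in\cM$, with pattern $s$.

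Call $i$ \emph{exceptional} if it is borderline, or if $i\in\cN_s$ and $|\Delta_i-\beta_i|\ge g$. By \eqref{eq:move}, at most $q$ indices are exceptional.

Let $i\in\cN_s$ be unexceptional, so that $|\Delta_i|<2$. If $z_i^0\ge3$, then $z_i(s)>1$. Otherwise both $y_i$ and $y_i(w_s)$ are below $a_1$, and $\beta_i=s_i-s_i^0$. In that case
\begin{equation}\label{eq:flip}
 |z_i(s)-z_i^0|<g\ \text{ if }s_i=s_i^0,\qquad |z_i(s)-(1-z_i^0)|<g\ \text{ if }s_i\ne s_i^0.
\end{equation}
If $i\notin I$, then $z_i^0>1+2g$. The second case would give a negative slack, so $z_i(s)>1$. If $i\in I$, both cases give $z_i(s)<1-g$, and \eqref{eq:slack} forces $s_i=\chi_i$.

Thus $I(w_s)$ and $I$ differ in at most $q$ indices, and $s$ differs from $\chi$ in at most $q$ coordinates of $I$. Each minimizer serves at most $\sum_{i\le q}\binom\ell i$ of the $2^\ell$ targets, which proves the count.

For the last claim, let $\chi$ differ from $s^0$ exactly where $z_i^0>1/2$. By \eqref{eq:flip}, at least $\ell-q$ indices of $I$ have $z_i(s)\le\frac12-g$. Changing all of them gives a pattern $s'$ that differs from $s^0$ only on $\cN_s$. Apply \eqref{eq:exchange}, using $\min F\le\cF(s')$ and $F(w_s)=\cF(s)$.
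\end{proof}

\paragraph{Weighted First Moments.}
Under $\PP^\circ$, given $j$, the number of indices with $(y_i-a_0)/u$ in a Borel set $B\subset[-3,3]$ is binomial with mean $|B|\theta(1+O(\xi))$. Use $B=(-1,1)$ in \eqref{eq:weighted}, together with \eqref{eq:j} and $\det(I+K)\le e^\theta$. This gives
\begin{equation}\label{eq:pgf}
 \EE\sum_{w\in\cM^\star}(z/2)^{\ell(w)}\le\exp\{\theta(z-1)+C\xi\bt\},\qquad 0\le z\le2.
\end{equation}
In particular, $W=\sum_{\cM^\star}2^{-\ell(w)}$ has mean at most $e^{C\xi\bt}$.

\begin{proof}[Proof of Theorem~\ref{thm:typical}(a)]
We may assume $\theta\ge1$. Take $L=L_0$, so that tame points have $\ell\le2L\theta$. Choose $\eta_1\le\eta/4$ so small that $q\le\eta_1\theta$ and $\ell\le2L\theta$ imply
\[
 2^q\sum_{i\le q}\binom\ell i\le e^{\eta^2\theta/200}.
\]

Under $\PP^\circ$, given $j$, the borderline count has mean at most $21g\theta$. It exceeds $\eta_1\theta/2$ with probability at most $(42eg/\eta_1)^{\eta_1\theta/2}$, which is below $e^{-3\theta}$ for small $g$. Fix such a $g$. Choose $\delta\le c_L$ with $3\delta_1\le g$ and $4\delta_1^2\le\eta_1g^2$. Put $\kappa_0=c_L\delta^2/2$, and take $\xi_0$ sufficiently small.

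Now apply \eqref{eq:weighted} and Lemmas~\ref{lem:local} and~\ref{lem:tame}. Outside an event of probability exponentially small in $\theta$, the event $\Omega$ holds and every $w\in\cM$ is tame with $q(w)\le\eta_1\theta$.

Taking $z=1\pm\eta/4$ in \eqref{eq:pgf} gives the Chernoff bound
\[
 \EE\sum_{w\in\cM^\star}2^{-\ell(w)}\mathbf1\{|\ell(w)-\theta|\ge\eta\theta/4\}\le2\exp(-\eta^2\theta/48+C\xi\bt).
\]
If even one $w\in\cM$ had $|\ell(w)-\theta|>\eta\theta/2$, its neighbors from Lemma~\ref{lem:cube} would contribute at least $e^{-\eta^2\theta/200}$ to this sum. By Markov's inequality this is exponentially unlikely. So is the event $W>2^{\eta\theta/2}$.

Outside these events,
\[
 N\le2^{(1+\eta/2)\theta}W\le2^{(1+\eta)\theta}.
\]
Since $\cM$ is nonempty, Lemma~\ref{lem:cube} gives
\[
 N\ge2^{(1-\eta/2)\theta}e^{-\eta^2\theta/200}\ge2^{(1-\eta)\theta}.
\]
It also gives $\max_\cM F-\min F\ge u\theta g/6$. Divide by $n\gamma$ and use $u=\theta/(nf_0)$.
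\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:typical}(b)]
If $\theta_\infty=0$, then $\EE N\to1$ by Theorem~\ref{thm:mean}, and $N\ge1$ on $\Omega$. So assume $\theta_\infty>0$, and let $N_l$ count the points of $\cM^\star$ with $\ell=l$.

Fix $L$ and $g$, and let $\delta\to0$ slowly enough for \eqref{eq:small}. By \eqref{eq:weighted}, the expected number of points with a borderline index is at most a constant times $g$. By Lemma~\ref{lem:tame}, the expected number that are not tame is at most $e^{-c_0L}$. When there are no points of either kind, $q=0$ throughout $\cM$. Since $L$ and $g$ are arbitrary, Lemma~\ref{lem:cube} shows that, with probability tending to one, every nonzero $N_l$ is at least $2^l$.

In particular, $W\ge1$ with probability tending to one. As $\EE W\le1+o(1)$, we get $W\to1$ in probability. Hence, with probability tending to one, exactly one index $\hat l$ has $N_{\hat l}>0$, and $N=2^{\hat l}W$. The integer $N$ is tight by Theorem~\ref{thm:mean}, so $\PP(N=2^{\hat l})\to1$.

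For each fixed $l$, \eqref{eq:weighted} now gives
\[
 \PP(N=2^l)\le2^{-l}\,\EE N_l+o(1)\le2^{-l}e^{\theta_\infty}\cdot\frac{e^{-2\theta_\infty}(2\theta_\infty)^l}{l!}+o(1)
 =\frac{e^{-\theta_\infty}\theta_\infty^l}{l!}+o(1).
\]
These limits sum to one, so tightness forces equality in each.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Fix $L\ge L_0$ and take $\delta^2=\sqrt{\kappa+\xi}/\theta$. Then \eqref{eq:small} holds eventually, and both $\delta_1\bt$ and $\xi\bt$ tend to zero. Let $\cM_0$ contain the points of $\cM^\star$ with $\min_iz_i^0\ge\frac12-2\delta_1$. By \eqref{eq:weighted},
\[
 \EE|\cM_0|\le\exp\{\theta-(1-4\delta_1)\theta+C\xi\bt\}=1+o(1).
\]
Requiring in addition that some $z_i^0$ lies in $[\frac12-2\delta_1,\frac12)$ multiplies this bound by $O(\delta_1\theta)=o(1)$.

With probability at least $1-e^{-c_0L}-o(1)$, the event $\Omega$ holds and all points of $\cM$ are tame. Every global minimizer is exchange-stable, and \eqref{eq:exchange} puts every exchange-stable point in $\cM_0$. Therefore
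\[
 \PP(|\cM_0|\ge2)\le\EE|\cM_0|-\PP(|\cM_0|\ge1)\le e^{-c_0L}+o(1).
\]
Outside the exceptional events, $\cM_0$ consists of the global minimizer alone, and this point satisfies (iii). Since (iii) implies membership in $\cM_0$, the equivalence follows.

For the search, let $B=\{i:z_i^0\le3\}$. Patterns that differ from $s^0$ only on $B$ lie in $\cS$ by \eqref{eq:t1}. They have certificates, so by Lemma~\ref{lem:cert} each $\cF(s)$ is the minimum of the convex function $F_s$ on the ball.

Since $\delta_1^2\bt<1$, Lemma~\ref{lem:move} gives $z_i(s)>1$ off $B$. If all slacks on $B$ are at least $\frac12-2\delta_1$, then $w_s\in\cM_0$ is the global minimizer. Otherwise, by \eqref{eq:exchange}, some permitted change lowers $\cF$ by at least $\delta_1u$. There are at most $n\gamma/(\delta_1u)$ such steps. This is eventually below $n^3$, because $nu$ is bounded away from zero and $\delta_1\ge\sqrt\xi\ge n^{-1/4}$. The conclusions do not involve $L$, so we may let $L\to\infty$.
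\end{proof}

\section{Benchmark Values}
The tail-variance sweep in \cite{wwc} has $m=2$, $\sigma=\gamma=1$, $\eps=0.25$ and $\Sigma=\tau^2I_{32}$. Here $f_0=0.08628$, $f_1=0.30114$ and $\lambda=0.15828$. Table~\ref{tab:values} evaluates \eqref{eq:limit} at these parameters. The window and the population optimum are the same in every column, yet the expected count varies more than five hundredfold. It is smallest where the ramp fit is least efficient relative to signed mean.

\begin{table}[h]
\centering
\caption{Limiting expected number of low-risk local minima. The entries are values of \eqref{eq:limit}, not simulations. The last row is from \cite{wwc}.}
\label{tab:values}
\begin{tabular}{@{}lrrrr@{}}
\toprule
$\tau$&0.15&0.30&0.60&1.00\\
\midrule
Eigenvalue of $K$&0.0119&0.0437&0.1318&0.2312\\
$\lim_n\EE N$&1.46&3.93&52.6&778\\
Variance ratio to signed mean&28.05&23.66&13.44&5.36\\
\bottomrule
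\end{tabular}
\end{table}

\section{Discussion}
Pure-noise features leave the population optimum unchanged, but they multiply the local minima of the empirical ramp risk, and more data do not remove these minima. Their expected number and the estimation error are controlled by the same matrix $K$. For small noise variances, each observation near the concave kink contributes one nearly free binary choice.

Three limitations remain. First, the typical count is determined only for small $\kappa$; otherwise Theorem~\ref{thm:mean} bounds it from above but not from below. Second, Theorem~\ref{thm:global} holds with high probability under the model, and its search starts from a local minimizer whose computation we do not analyze. Third, the constants are not explicit, so Table~\ref{tab:values} carries no numerical error bound at a given sample size. Non-Gaussian inputs and dimensions above a small fraction of $n$ are open.

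\subsection*{AI Use Statement}
This manuscript, including its proofs, was produced by an AI system and has not been independently verified. No experiments were run.

\end{document}
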